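# When Ensemble Planning Destabilizes: Sharp Horizon Thresholds for PETS and DR-PETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning against an ensemble of learned models is a standard way to make model-based control robust. PETS and its Wasserstein-robust extension DR-PETS score one open-loop input sequence on all members, apply its first input, and replan. We determine when this feedback stabilizes a linear plant with quadratic cost. Let $s$ be the size of the model errors, $T$ the horizon, and $\rho>1$ the growth rate of the plant. If $s\rho^T\to0$, the gain converges to the optimal one. If $s\rho^T\to\infty$, two members suffice to destabilize the loop with probability bounded away from zero, although each member alone gives a nearly optimal controller. With a few more members and longer horizons, the gain diverges and the probability of instability tends to one. For plants with one unstable mode, we locate this second transition at $T=\frac32\log(1/s)/\log\rho$ and find the exact exponent of the gain. The same thresholds hold under Wasserstein ambiguity on the transition kernels, for every radius.

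## I. INTRODUCTION

Model-based reinforcement learning must act on models that it knows to be inaccurate. The probabilistic ensembles with trajectory sampling (PETS) algorithm [1] trains several models and runs model predictive control (MPC) on their average predicted cost. Jesawada, Acernese, Russo and Del Vecchio [2], following the formulation in [3], surround the ensemble with a Wasserstein ball. Their DR-PETS algorithm approximates the worst case over this ball by a gradient penalty.

Both objectives describe an open-loop plan that is never carried out, because the controller replans at every step. What matters in deployment is the resulting feedback. It is natural to expect this feedback to be good when every member is accurate.

We show that this expectation fails beyond a critical horizon. A shared plan must keep several unstable predictions from drifting apart. It can steer them separately only through the small differences between the members, so it uses large inputs. At long horizons, improving the models makes these inputs larger.

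*Related work.* With a single learned model, a small error suffices for near-optimal linear-quadratic control [4], including receding-horizon control with arbitrarily long horizons [5]. Examples in which open-loop min-max MPC loses robust stability or performance are classical [6], [7]. They motivated feedback formulations [8] and prestabilized predictions [9].

The closest work is by Guth, Kunisch and Rodrigues [10]. They study the continuous-time, infinite-horizon version of the ensemble feedback below, with a common input matrix. They give sufficient conditions for stability, and suboptimality bounds whose constants depend on the ensemble's Riccati solution. To our knowledge, neither a sharp horizon threshold nor generic instability under vanishing model error has been established. Our proof borrows the classical Hardy-space device of dividing by a Blaschke factor [11].

*Contributions.* We prove:

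(i) a sharp threshold for reliable stabilization by PETS, and divergence of its gain at long horizons (Theorem III.1);

(ii) the three phases of the closed loop, with exact gain exponents, for plants with one unstable mode (Theorem III.2);

(iii) that exact Wasserstein-robust planning and its DR-PETS approximation have the same stability boundary as PETS (Theorem III.3).

At the usual estimation rate $s=N^{-1/2}$, ensemble planning therefore needs on the order of $\rho^{2T}$ samples. A single model needs a number independent of $T$. The Appendix shows that prestabilization removes the threshold, and transfers the results locally to nonlinear plants with bounded costs.

## II. PRELIMINARIES AND PROBLEM SETUP

We write $\operatorname{sr}(M)$ for the spectral radius and $M^\top$ for the transpose. Sequences carry the square-summable norm. Limits are taken along any sequence $s\to0$ with $T=T(s)\to\infty$. Unless $s$ and $T$ are explicitly fixed, constants do not depend on them.

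### A. The PETS algorithm

The plant is
$$x_{t+1}=Ax_t+Gu_t+\zeta_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\tag{1}$$
with independent noise $\zeta_t\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$. Fix $Q,R\succ0$ and $\gamma\in(0,1]$. The cost of a plan $u=u_{0:T-1}$ under a transition kernel $f$ is
$$\mathcal J_f(x,u)=\mathbb E_f\Big[\sum_{t=0}^{T}\gamma^tx_t^\top Qx_t+\sum_{t=0}^{T-1}\gamma^tu_t^\top Ru_t\ \Big|\ x_0=x\Big].$$
The $B$ ensemble members are
$$\hat f_b(\cdot\mid x,u)=\mathcal N(A_bx+G_bu,\Sigma_b),\qquad (A_b,G_b)=(A,G)+s\,\omega_b .$$

PETS minimizes $\bar{\mathcal J}=\frac1B\sum_b\mathcal J_{\hat f_b}$. Each predicted trajectory thus stays with one member, as in the TS$\infty$ scheme of [1] and in the DR-PETS objective. Noise only adds a constant to $\bar{\mathcal J}$. Hence the first optimal input is $u_0=-Kx$ for a matrix $K=K(s,T,\omega)$.

### B. Distributionally robust planning

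Equip kernels with the extended metric
$$\mathsf d(f,f')=\sup_{x,u}W_2\big(f(\cdot\mid x,u),f'(\cdot\mid x,u)\big).$$
For $p\in[2,\infty]$, let $\Omega_\epsilon$ be the $p$-Wasserstein ball of radius $\epsilon$ around $\frac1B\sum_b\delta_{\hat f_b}$, with ground metric $\mathsf d$. In cost form, the exact and regularized objectives of [2] are
$$\sup_{\mu\in\Omega_\epsilon}\mathbb E_{f\sim\mu}\mathcal J_f
\qquad\text{and}\qquad
\bar{\mathcal J}+\epsilon\Big(\frac1B\sum_b\|\nabla\mathcal J_{\hat f_b}\|_*^2\Big)^{1/2}.\tag{2}$$
We take the gradient with respect to shifts of the mean function, on which $\mathsf d$ is the supremum norm.

### C. Problem statement

**Problem 1.** For which $s$, $T$ and $\epsilon$ do these planners stabilize (1)?

**Assumption 1.** The pair $(A,G)$ is controllable and $G$ has full column rank. The matrix $\sqrt\gamma A$ has no eigenvalue on the unit circle. Its eigenvalues $a_1,\dots,a_d$ outside the circle are simple, $d\ge1$, and $\rho=|a_1|$ is their largest modulus. The optimal infinite-horizon gain $K_\star$ stabilizes the plant, which is automatic if $\gamma=1$.

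**Assumption 2.** The error $\omega=(\omega_1,\dots,\omega_B)$ has a positive joint density that does not depend on $s$.

**Assumption 3.** Either $m=1<n$, or $\operatorname{range}(QG)\cap\mathcal L=\{0\}$, where $\mathcal L\subset\mathbb R^n$ is the unstable invariant subspace of $\sqrt\gamma A^\top$.

**Remark 1.** Assumption 2 allows a shared Gaussian estimation error plus independent Gaussian fluctuations of the members. Assumption 3 holds for every single-input plant of order at least two, and for almost every $Q$ when $m+d\le n$. We do not treat resampling of the member at each step, ambiguity balls on the matrices $(A_b,G_b)$, or the sampling error of the optimizer.

When the limit exists, we measure the horizon by
$$\tau=\lim\frac{T\log\rho}{\log(1/s)} .$$

## III. MAIN RESULTS

**Theorem III.1.** Let Assumptions 1–3 hold.

(i) If $s\rho^T\to0$, then $K\to K_\star$ for every $\omega$.

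(ii) If $s\rho^T\to\infty$ and $B\ge2$, then $\liminf\mathbb P(\operatorname{sr}(A-GK)>1)>0$.

(iii) Let $q\ge1$ be an integer, $B\ge mq+2$, and $s^{q+1}\rho^T\to\infty$. Suppose that each $s^j|a_i|^T$, $1\le j\le q$, tends to $0$ or to $\infty$. Then $\operatorname{sr}(A-GK)\to\infty$ in probability, and $\mathbb P(\|K\|\le M)\to0$ for every $M=o(s^{-q})$.

In particular, $m+2$ members destabilize the plant with probability tending to one for all but finitely many $\tau\in(2,\infty]$.

The proof splits $K$ into contributions from the members. We show that these are large, and then that they rarely cancel.

*Normalization.* Replacing $(x_t,u_t)$ by $\gamma^{t/2}(Q^{1/2}x_t,u_t)$ reduces the planning problem to $\gamma=1$ and $Q=I$. This multiplies the closed-loop spectral radius by $\sqrt\gamma$, which is harmless because we prove (ii) with any constant in place of $1$. We use these coordinates through the proof of Theorem III.2.

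*Modal decomposition.* For small $s$, let $a_{ib}=a_i+O(s)$ be the unstable eigenvalues of $A_b$. Choose right and left eigenvectors $r_{ib},\ell_{ib}$, analytic in $s\omega_b$, with $\ell_{ib}r_{ib}=1$. Let $\Pi_b$ be the stable spectral projector. Dropping the index $b$ denotes the value at $s=0$.

Let $\mathcal H$ be the space of square-summable sequences in $\mathbb C^m$, and put
$$\hat u(z)=\sum_{t\ge0}u_tz^t,\quad z_{ib}=1/a_{ib},\quad v_{ib}=z_{ib}\ell_{ib}G_b,\quad k_{ib}(u)=v_{ib}\hat u(z_{ib}).$$
Controllability gives $v_i\neq0$. The noise-free response of member $b$ from the zero state is
$$X_t^b(u)=(L_bu)_t+\sum_i a_{ib}^t\,r_{ib}\,k_{ib}(u),\tag{3}$$
where
$$(L_bu)_t=\sum_{j<t}A_b^{t-1-j}\Pi_bG_bu_j-\sum_i\sum_{j\ge t}z_{ib}^{\,j-t}r_{ib}v_{ib}u_j .$$
These convolution kernels decay exponentially. Thus $L_b$ is bounded and $\|L_b-L\|=O(s)$.

*The members' gains.* If member $b$ starts from its own state $x^b$, the first optimal input has the form $-\sum_bK_bx^b$, and $K=\sum_bK_b$. On inputs supported in $\{0,\dots,T-1\}$, define
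$$H(u,u')=\sum_{t<T}u_t^\top Ru'_t+\frac1B\sum_b\sum_{t\le T}X_t^b(u)^\top X_t^b(u').$$
Fix a nonzero $e\in\mathbb R^m$, and let $w$ solve $H(w,u)=e^\top u_0$ for all such $u$. Put $Z_t^b=X_t^b(w)$ for $t\le T$, and $Z_t^b=0$ afterwards. Since $H(w,w)=e^\top w_0$, both $\|w\|$ and $\|Z^b\|$ are $O(1)$.

The optimal plan $u^*$ satisfies $H(u^*,u)=-\frac1B\sum_b\sum_{t\le T}X_t^b(u)^\top A_b^tx^b$. Taking $u=w$ gives
$$e^\top K_b=\frac1B\sum_{t\le T}(Z_t^b)^\top A_b^t.\tag{4}$$
Set $\kappa_{ib}=e^\top K_br_{ib}$. From (4) and the identity $k_{ib}(w)=a_{ib}^{-T}\ell_{ib}Z_T^b$,
$$K_b\Pi_b=O(1),\qquad \kappa_{ib}=O(|a_{ib}|^T),\qquad k_{ib}(w)=O(|a_{ib}|^{-T}),\tag{5}$$
uniformly for bounded $\omega$. Substituting (3) in the equation for $w$ gives
$$e^\top u_0=\sum_tw_t^\top Ru_t+\frac1B\sum_{b,t}(Z_t^b)^\top(L_bu)_t+\sum_{i,b}\kappa_{ib}k_{ib}(u).\tag{6}$$

If $T\le1/s$, then $|a_{ib}|^T\asymp|a_i|^T$. Otherwise both exceed every fixed power of $1/s$. We may therefore interchange them in conditions of the form $s^j|a_i|^T\to0$ or $\infty$.

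*Expansion in the model error.* Choose $g_i$ with $v_ig_i=1$, and scale the eigenvectors so that $v_{ib}g_i=1$. Let the $m-1$ rows of $N_i$ be a basis of the rows that annihilate $g_i$. Write
$$z_{ib}=z_i+s\alpha_{ib},\qquad v_{ib}=v_i+s\nu_{ib}N_i,\qquad y_{ib}=(\alpha_{ib},\nu_{ib})\in\mathbb C^m .$$
Taylor's formula gives
$$k_{ib}(u)=\sum_{l=0}^{j}s^lP_{il}[u](y_{ib})+O(s^{j+1}\|u\|),\tag{7}$$
with the homogeneous polynomials
$$P_{il}[u](\alpha,\nu)=\frac{\alpha^l\,v_i\hat u^{(l)}(z_i)}{l!}+\frac{\alpha^{l-1}\,\nu N_i\hat u^{(l-1)}(z_i)}{(l-1)!}.$$
The second term is absent for $l=0$. Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ that are affine in $\nu$. It has dimension $1+mj$. Let $\operatorname{ev}_iP=(P(y_{ib}))_{b\le B}$.

As $s\to0$, $y_{ib}$ converges to a linear function $y_{ib}^\circ$ of $\omega_b$. Its complexification is onto $\mathbb C^m$: perturbing $A$ moves $z_i$ freely, and perturbing $G$ then moves $v_i$ freely. On any fixed finite-dimensional space of polynomials, evaluation at $B$ suitably chosen points has maximal rank. The corresponding minor is then a nonzero polynomial in $\omega$. Hence, **for almost every $\omega$, the limit of $\operatorname{ev}_i$ has maximal rank on that space**. We use this for finitely many spaces and call such $\omega$ generic.

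For $\mathbf j=(j_1,\dots,j_d)$, let $\mathcal V_{\mathbf j}\subset\mathcal H$ consist of the $u$ with $P_{il}[u]=0$ for all $i$ and all $l\le j_i$. Equivalently,
$$\hat u(z)=O((z-z_i)^{j_i}),\qquad v_i\hat u(z)=O((z-z_i)^{j_i+1})\qquad\text{for all }i.\tag{8}$$
Equip $\mathcal H$ with the equivalent Hilbert norm $\|u\|_\star^2=\sum_tu_t^*Ru_t+\|Lu\|^2$. Let $w_{\mathbf j}\in\mathcal V_{\mathbf j}$ be the Riesz representer of $u\mapsto e^\top u_0$ on $\mathcal V_{\mathbf j}$. It does not depend on $\omega$.

**Lemma 1.** The polynomial $P_{1,j_1+1}[w_{\mathbf j}]$ is nonzero.

*Proof.* The transform $e\prod_i(z-z_i)^{j_i+1}$ satisfies (8) and has $e^\top u_0\neq0$, so $w_{\mathbf j}\ne0$. Suppose the polynomial vanishes. Then $w_{\mathbf j}$ satisfies (8) with $j_1+1$ in place of $j_1$, and
$$\hat u(z)=\hat w_{\mathbf j}(z)\,\frac{1-\bar z_1z}{z-z_1}$$
defines an element of $\mathcal V_{\mathbf j}$. On this space, (3) shows that $Lu=X(u)$, whose transform is $z(I-zA)^{-1}G\hat u(z)$. The scalar factor above has modulus one on the unit circle. Parseval's identity therefore gives $\|u\|_\star=\|w_{\mathbf j}\|_\star$. But
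$$|e^\top u_0|=\rho\,\|w_{\mathbf j}\|_\star^2>\|u\|_\star\|w_{\mathbf j}\|_\star,$$
contradicting the Cauchy–Schwarz inequality. ∎

Define
$$\Delta_j=\operatorname{dist}\big((k_{1b}(w))_{b\le B},\ \operatorname{ev}_1\mathcal P_j\big).$$

**Lemma 2.** Let $\omega$ be generic, $B\ge1+mj_i$ for all $i$, and $B\ge2+mj_1$. Suppose that, along some subsequence,
$$\kappa_{ib}=o(s^{-j_i-1})\quad\text{and}\quad s^{j_i}|a_i|^T\to\infty\qquad\text{for all }i,b.$$
Then along it $w\to w_{\mathbf j}$ weakly, $Z^b\to Lw_{\mathbf j}$ weakly, and $\Delta_{j_1}\asymp s^{j_1+1}$.

*Proof.* By (5), $k_{ib}(w)=o(s^{j_i})$. The limit of $\operatorname{ev}_i$ is injective on $\mathcal P_{j_i}$, so (7) gives $P_{il}[w]\to0$ for $l\le j_i$. Every weak limit $\bar w$ of the bounded sequence $w$ thus lies in $\mathcal V_{\mathbf j}$. Along the same subsequence, $Z^b$ is bounded and converges entrywise, hence weakly, to $X(\bar w)=L\bar w$.

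Fix a finitely supported $u$. The first two sums in (6) converge to $\langle u,\bar w\rangle_\star$. Let $\mathcal Y$ be the span of the coefficients of $P_{il}[\cdot]$, over all $i$ and $l\le j_i$, viewed as functionals on $\mathcal H$. By (7) and the hypothesis, $\sum_{i,b}\kappa_{ib}k_{ib}$ is within $o(1)$ of $\mathcal Y$. Since $\mathcal Y$ is finite-dimensional, the limiting functional
$$u\mapsto e^\top u_0-\langle u,\bar w\rangle_\star$$
belongs to $\mathcal Y$. It therefore vanishes on $\mathcal V_{\mathbf j}$, and $\bar w=w_{\mathbf j}$.

Put $P=P_{1,j_1+1}[w_{\mathbf j}]$. Modulo $\operatorname{ev}_1\mathcal P_{j_1}$, (7) gives
$$(k_{1b}(w))_b=s^{j_1+1}\big(\operatorname{ev}_1P+o(1)\big).$$
By Lemma 1, $\mathcal P_{j_1}\oplus\mathbb CP$ has dimension $2+mj_1\le B$. The limit of $\operatorname{ev}_1$ is injective on this fixed space, which proves the last claim. ∎

We next exclude cancellation in $K=\sum_bK_b$. If $m=1<n$, let $\phi(K)$ range over the entries of $K$. Otherwise use the single functional $\phi(K)=\operatorname{tr}(GK)$. Put $\Psi(K)=\max_\phi|\phi(K)|$. Then
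$$\Psi(K)\le C\|K\|,\qquad \Psi(K)\le C\big(1+\operatorname{sr}(A-GK)\big)^n.\tag{9}$$
For $m=1$, the second bound holds because controllability makes $K$ an affine function of the characteristic polynomial of $A-GK$.

**Lemma 3.** Let $\Lambda=\Lambda(s)$ satisfy $\liminf\max_b\|K_b\|/\Lambda>0$ almost surely.

(a) If $s\Lambda\to\infty$, then $\mathbb P(\Psi(K)\le M)\to0$ for every $M=o(s\Lambda)$.

(b) If $\Lambda=1/s$, then $\liminf\mathbb P(\Psi(K)>M)>0$ for every constant $M>0$.

*Proof.* Choose a ball $\mathcal B$ and $c_1>0$ so that
$$\mathcal G=\{\omega\in\mathcal B:\max_b\|K_b\|\ge c_1\Lambda\}$$
has probability as close to one as desired for all small $s$. Fix a basis of the skew-symmetric matrices. We claim that, for $\omega\in\mathcal B$ and small $s$, if $\|K_b\|\ge c_1\Lambda$ then
$$|\phi(K_bE)|\ge c\|K_b\|\tag{10}$$
for some $\phi$ and some basis element $E$.

This is immediate if $m=1<n$. In the other case, (5) gives $K_b=\tilde K+O(1+s\|K_b\|)$, where $\tilde K=K_b(I-\Pi)$ has its rows in $\mathcal L$. If such a matrix satisfies $\operatorname{tr}(G\tilde KE)=0$ for all skew $E$, then $G\tilde K$ is symmetric. Its range then lies in $\operatorname{range}(G)\cap\mathcal L=\{0\}$, so $\tilde K=0$. Equivalence of norms gives (10).

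Thus $\mathcal G$ is covered by finitely many pieces $\mathcal G'$, on each of which $\|K_b\|\ge c_1\Lambda$ and (10) hold for a fixed triple $(b,\phi,E)$. For such a piece, let $\Phi_\eta$ act on $\omega$ by
$$(A_b,G_b)\mapsto(SA_bS^{-1},SG_b),\qquad S=\exp(s\eta E).$$
This flow preserves Lebesgue measure and moves bounded $\omega$ by $O(|\eta|)$. Since $S$ is orthogonal, the rotated member started at $x$ has the same noise-free cost as the original one started at $S^{-1}x$. So $K_b$ becomes $K_bS^{-1}$, and the other blocks do not change.

Fix $\bar\eta>0$, and suppose that $\Phi_\eta\omega\in\mathcal G'$ for some $\eta\in[0,\bar\eta]$. By (10), for small $s$, the derivative of $\eta\mapsto\phi(K(\Phi_\eta\omega))$ has modulus at least $c's\Lambda$ throughout $[0,\bar\eta]$, where $c'=cc_1/2$. Hence
$$\operatorname{Leb}\{\eta\in[0,\bar\eta]:\Psi(K(\Phi_\eta\omega))\le M\}\le\frac{2M}{c's\Lambda}.\tag{11}$$

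For (a), take $\bar\eta=1$. Invariance, Fubini's theorem and (11) show that $\mathcal G'\cap\{\Psi(K)\le M\}$ has Lebesgue measure $O(M/(s\Lambda))$. Its probability tends to zero by absolute continuity.

For (b), some piece $\mathcal G'$ has Lebesgue measure bounded below. Take $\bar\eta=4M/c'$. By (11) and Fubini's theorem, some $\Phi_\eta$ maps at least half of $\mathcal G'$ into $\{\Psi(K)>M\}$. The image lies in a fixed ball. Since the density is positive, its probability is bounded below. ∎

*Proof of Theorem III.1.* (i) Let $\|(x,u)\|_\circ^2$ be the noise-free cost of the true plant, and $x^\circ$ its trajectory. The deviation of member $b$ obeys
$$\delta_{t+1}=A_b\delta_t+s\,\omega_b\binom{x_t^\circ}{u_t},\qquad\delta_0=0.$$
By Young's convolution inequality, $\|\delta\|\le C\theta\|(x,u)\|_\circ$, where
$$\theta=s\max_b\sum_{t<T}\|A_b^t\|=O(s\rho^T).$$
The symmetric bilinear forms of the ensemble cost and the true cost therefore differ by a form $D$ of norm $O(\theta)$ relative to $\|\cdot\|_\circ$.

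Let $u^*$ and $u^\circ$ be the two optimal plans, and $h=(0,u^*-u^\circ)$. Their optimality conditions give
$$\|h\|_\circ^2=-D((x,u^*),h)\le C\theta\big(\|(x,u^\circ)\|_\circ+\|h\|_\circ\big)\|h\|_\circ .$$
Controllability gives $\|(x,u^\circ)\|_\circ\le C\|x\|$ uniformly in $T$. Thus
$$K=K_T^\circ+O(\theta),\tag{12}$$
where $K_T^\circ$ is the true horizon-$T$ gain. Finally, $K_T^\circ\to K_\star$ by convergence of the Riccati iteration.

(ii) and (iii). Put $q=0$ in case (ii). We claim that, for generic $\omega$,
$$\liminf s^{q+1}\max_b\|K_b\|>0.\tag{13}$$
Otherwise $\kappa_{ib}=o(s^{-q-1})$ along a subsequence. Let $j_i$ be the largest $j\in\{0,\dots,q\}$ with $s^j|a_i|^T\to\infty$, so that $j_1=q$. If $j_i<q$, then $s^{j_i+1}|a_i|^T\to0$, and (5) gives $\kappa_{ib}=o(s^{-j_i-1})$. Lemma 2 applies and yields $\Delta_q\asymp s^{q+1}$. However, (5) and $s^{q+1}\rho^T\to\infty$ give $\Delta_q=o(s^{q+1})$. This contradiction proves (13).

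Now apply Lemma 3 with $\Lambda=s^{-q-1}$, and use (9). ∎

With one unstable mode, the second transition can be located exactly.

**Theorem III.2.** Let Assumptions 1–3 hold, with $d=1$ and $B\ge m+2$. Put $q=\lfloor(B-2)/m\rfloor$.

(i) If $1<\tau<3/2$, then $K$ converges almost surely to a random matrix whose law has full support in $\mathbb R^{m\times n}$. Stability and instability both have probability bounded away from zero.

(ii) If $3/2<\tau<\infty$, then, in probability, $\operatorname{sr}(A-GK)\to\infty$ and
$$\frac{\log\|K\|}{\log(1/s)}\to\beta(\tau):=\max_{0\le j\le q}\min\{j,\ 2\tau-j-2\}>0 .$$

*Proof.* All quantities can be taken real. We drop the index $i$ and write $\kappa=(\kappa_b)_b$. Note that $T=O(\log(1/s))$.

Substituting (3) in (4) gives $B\kappa_b=\pi_bk_b(w)+a_b^T\sigma_b$, where
$$\pi_b=\|r_b\|^2\sum_{t\le T}a_b^{2t},\qquad \sigma_b=\sum_{t\le T}a_b^{t-T}r_b^\top(L_bw)_t .$$
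Here $\pi_b=\pi(1+O(sT))$ with $\pi\asymp\rho^{2T}$, and $\sigma_b=\sigma+O(s)$ with $\sigma=O(1)$. Neither $\pi$ nor $\sigma$ depends on $b$. Since $\operatorname{ev}\mathcal P_j$ contains the constant vectors,
$$B\operatorname{dist}(\kappa,\operatorname{ev}\mathcal P_j)=\pi\Delta_j+O\big(sT(\rho^T+\|\kappa\|)\big).\tag{14}$$

*Lower bound.* Let $j\le q$ and $j<\tau$. Along any subsequence with $\kappa=o(s^{-j-1})$, Lemma 2 gives $\Delta_j\asymp s^{j+1}$. Since $sT\rho^T=o(\rho^{2T}s^{j+1})$, (14) then gives $\|\kappa\|\ge c\rho^{2T}s^{j+1}$. Consequently, almost surely,
$$\liminf\frac{\|\kappa\|}{\min\{s^{-j-1},\ \rho^{2T}s^{j+1}\}}>0.\tag{15}$$

*Upper bound.* Let $P\in\mathcal P_j$ be a monomial of degree $l$. Hermite interpolation gives a fixed, finitely supported $u$ with $P_l[u]=P$ and $P_{l'}[u]=0$ for all other $l'\le j$. Then (6) and (7) yield
$$s^l\sum_b\kappa_bP(y_b)=O(1+s^{j+1}\|\kappa\|).\tag{16}$$
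For generic $\omega$, the projection of $\kappa$ on $\operatorname{ev}\mathcal P_j$ is therefore $O(s^{-j}+s\|\kappa\|)$. When $j=q+1$, this subspace is all of $\mathbb R^B$, so
$$\|\kappa\|=O(s^{-q-1}).\tag{17}$$
For $j\le q$, (14) and the bound $\Delta_j=O(s^{j+1})$ from (7) give
$$\|\kappa\|=O\big(s^{-j}+\rho^{2T}s^{j+1}+sT\rho^T\big).\tag{18}$$
Also, $e^\top K=\sum_b\kappa_b\ell_b+O(1)$ by (5). Using $\ell_b=\ell+O(s)$ and (16) with $j=0$,
$$\|e^\top K\|=O(1+s\|\kappa\|).\tag{19}$$

*Proof of (ii).* If $\tau\ge q+1$, then $\beta(\tau)=q$. Otherwise $\beta(\tau)=\max\{j-1,2\tau-j-2\}$ with $j=\lfloor\tau\rfloor$. Applying (17) or (18), and then (19), to each coordinate vector $e$ gives $\|K\|\le s^{-\beta(\tau)-o(1)}$. The maximum defining $\beta(\tau)$ is attained at an index smaller than $\tau$. Thus (15), Lemma 3(a) and (9) give the matching lower bound and the divergence of the spectral radius.

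*Proof of (i).* Taking $j=1$ in (18) and (14) gives $\kappa=O(1/s)$ and $\operatorname{dist}(s\kappa,\operatorname{ev}\mathcal P_1)\to0$. By Lemma 2, $w$ converges weakly to the representer $w_{(1)}$ for $\mathbf j=(1)$. By (6), the functional $\sum_b\kappa_bk_b$ converges on finitely supported inputs to $e^\top u_0-\langle u,w_{(1)}\rangle_\star$. Comparing coefficients in (7),
$$\sum_b\kappa_b\to c_0(e),\qquad s\sum_b\kappa_by_b\to c_1(e),$$
where $c_0$ and $c_1$ are linear in $e$ and independent of $\omega$.

The map $c_1$ is injective. Indeed, $c_1(e)=0$ would make $w_{(1)}$ the representer on $\mathcal V_{(0)}$ as well, contrary to Lemma 1. It follows that $s\kappa$ converges to the unique vector $\kappa^\circ(e)$ whose entries are an affine function of $y_b^\circ$ and satisfy
$$\sum_b\kappa_b^\circ=0,\qquad \sum_b\kappa_b^\circ y_b^\circ=c_1(e).$$
The map $e\mapsto\kappa^\circ(e)$ is linear and injective.

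By (4) and weak convergence of $Z^b$, the stable parts $K_b\Pi_b$ have deterministic limits. Writing $\ell_b=\ell+s\dot\ell_b+O(s^2)$, we obtain
$$e^\top K\to e^\top\bar K+\sum_b\kappa_b^\circ(e)\,\dot\ell_b$$
for a deterministic matrix $\bar K$. This limit is continuous on the open set of $\omega$ for which the $y_b^\circ$ affinely span $\mathbb R^m$.

For any square matrix $E$, adding $(EA-AE,\,EG)$ to $\omega_b$ is a first-order change of that member's coordinates. It preserves $y_b^\circ$ and adds the arbitrary row $-\ell E$ to $\dot\ell_b$. The limit therefore takes every value in $\mathbb R^{m\times n}$, and Assumption 2 gives full support. The stabilizing gains and the strictly destabilizing gains are nonempty open sets, which completes the proof. ∎

We now show that distributional robustness leaves these thresholds unchanged.

**Theorem III.3.** Fix the ensemble, $T$, and any $\epsilon\ge0$. Apply to (1) the first input of a plan, measurable in the state, that minimizes either objective in (2) up to a bounded additive error. Let $K$ be the PETS gain. From every initial state:

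(i) if $\operatorname{sr}(A-GK)<1$, then $\sup_t\mathbb E\|x_t\|^2<\infty$;

(ii) if $\operatorname{sr}(A-GK)>1$, then $\|x_t\|\to\infty$ almost surely.

*Proof.* Couple $f$ and $\hat f_b$ optimally at each state and input. The couplings can be chosen measurably [12, Cor. 5.22]. A trajectory of $f$ then follows the dynamics of member $b$, with an extra disturbance of root-mean-square size at most $\mathsf d(f,\hat f_b)$ at each step. By linearity and Minkowski's inequality,
$$\Big|\sqrt{\mathcal J_f}-\sqrt{\mathcal J_{\hat f_b}}\Big|\le c\,\mathsf d(f,\hat f_b),$$
with $c$ independent of $(x,u)$. In particular, $\|\nabla\mathcal J_{\hat f_b}\|_*\le2c\sqrt{\mathcal J_{\hat f_b}}$. Using Minkowski's inequality again and $p\ge2$, either objective $\mathcal J^\epsilon$ satisfies
$$\bar{\mathcal J}\le\mathcal J^\epsilon\le\big(\sqrt{\bar{\mathcal J}}+c\epsilon\big)^2 .$$

The chosen plan is thus within $O(1+\|x\|)$ of optimal for the strongly convex function $\bar{\mathcal J}(x,\cdot)$. With $M=A-GK$, the closed loop becomes
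$$x_{t+1}=Mx_t+\psi(x_t)+\zeta_t,\qquad\|\psi(x)\|\le C(1+\|x\|)^{1/2}.$$
Put $\varrho=\operatorname{sr}(M)$. For any $\varrho_+>\varrho$, there is a norm in which
$$\|x_{t+1}\|\le\varrho_+\|x_t\|+C+\|\zeta_t\|.$$
Choosing $\varrho_+<1$ proves (i).

For (ii), choose $\varrho<\varrho_+<\varrho^2$. The event that $\|\zeta_t\|\le t+1$ for all $t$ has positive probability. On it, $\|x_t\|\le C\varrho_+^t(1+\|x_0\|)$. Let $y$ be a left eigenvector of $M$ with eigenvalue $\lambda$ of modulus $\varrho$. On the same event,
$$|\lambda^{-t}yx_t-yx_0|\le C\sum_{k\ge0}\varrho^{-k}\big(k+1+\varrho_+^{k/2}(1+\|x_0\|)^{1/2}\big)\le C'(1+\|x_0\|)^{1/2}.$$
Hence the state diverges, with probability bounded below, from the nonempty open set $\{x:|yx|>2C'(1+\|x\|)^{1/2}\}$.

Since $\Sigma\succ0$, this set is reached in one step, with probability bounded below, from any bounded set. By Lévy's zero–one law, the conditional probability of divergence tends to zero on almost every path that does not diverge. Such a path visits some bounded set infinitely often, and at those times this probability is bounded below. These paths therefore have probability zero. ∎

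In summary, for one unstable mode and at least $m+2$ members, all three planners share the following phases.

| Horizon | PETS gain | Probability of stabilization |
|---|---|---|
| $\tau<1$ | converges to $K_\star$ | tends to $1$ |
| $1<\tau<3/2$ | random limit with full support | bounded away from $0$ and $1$ |
| $\tau>3/2$ | norm $s^{-\beta(\tau)+o(1)}$ | tends to $0$ |

## IV. EXAMPLES

Both examples are analytical.

### A. Example: Scalar plant

The mechanism can be checked by hand for $n=1$, a case outside Assumption 3. Take $\gamma=1$, $A=a>1$, $G=1$, and the three members
$$(A_b,G_b)=(a-s,1),\quad(a,1+s),\quad(a+s,1).$$
As $T\to\infty$, $(K_1,K_2,K_3)$ converges to the optimal gain of the controllable system formed by the three members. Its closed-loop characteristic polynomial $\chi$ is a monic cubic with roots in the unit disc. The determinant lemma gives
$$K_bG_b=\frac{\chi(A_b)}{\prod_{c\ne b}(A_b-A_c)}.$$
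Therefore
$$K=\frac{\chi''(a)}2+\frac{\chi(a)}{s(1+s)}\ \ge\ 3(a-1)+\frac{(a-1)^3}{s(1+s)} .$$
For $a=2$, the stabilizing gains form the interval $(1,3)$. With $s=0.01$, every member is accurate to one percent, yet $K>100$ for all $Q,R>0$.

### B. Example: Pendulum and cartpole tasks

Sampled with period $h$, the linearized frictionless upright pendulum has eigenvalues $e^{\pm\lambda h}$, where $\lambda$ is its falling rate. The cartpole also has a double eigenvalue at $1$. For $\gamma<1$ close to one, both satisfy Assumptions 1 and 3 with $m=d=1$.

With the five members used in [2], $q=3$. The gain exponent rises from $0$ to $1$ on $3/2\le\tau\le2$, to $2$ on $5/2\le\tau\le3$, and to $3$ on $7/2\le\tau\le4$. It is constant elsewhere. As $\gamma\to1$, the two transitions occur, to leading order, at look-ahead times $Th=\lambda^{-1}\log(1/s)$ and $\frac32\lambda^{-1}\log(1/s)$.

## APPENDIX

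### A. Special cases: stable plants and prestabilized predictions

As in [9], fix $F$ with $A-GF$ stable. Let member $b$ use $u_t^b=-Fx_t^b+\tilde u_t$, and optimize the shared sequence $\tilde u$. The proof of (12) applies with $A_b-G_bF$ in place of $A_b$, since the input deviation is $-F\delta_t$.

The powers of these matrices are uniformly summable for small $s$, so $\theta=O(s)$. The applied gain is therefore $K_T^\circ+O(s)$, uniformly in $T$. For a stable plant one can take $F=0$. In both cases there is no upper limit on the horizon.

### B. Nonlinear plants with bounded costs

Let the plant and the members be deterministic maps that vanish at $(0,0)$ and are differentiable there, with Jacobians $(A,G)$ and $(A_b,G_b)$. Let the state and input costs be nonnegative, with expansions $x^\top Qx+o(\|x\|^2)$ and $u^\top Ru+o(\|u\|^2)$. Assume that the input cost is bounded away from zero outside each neighborhood of $0$, and that all small inputs are admissible.

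Fix $s$ and $T$, and let $x\to0$. The zero plan costs $O(\|x\|^2)$, so every optimal plan has size $O(\|x\|)$. On plans of this size, the objective differs from the linear-quadratic one by $o(\|x\|^2)$. Strong convexity of the latter gives $u_0=-Kx+o(\|x\|)$.

By Lyapunov's indirect method, the origin is locally exponentially stable if $\operatorname{sr}(A-GK)<1$, and unstable if $\operatorname{sr}(A-GK)>1$. Theorems III.1 and III.2 thus also govern local stability with saturating rewards and input limits.
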